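# The bit complexity of non-convex composite federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In composite federated learning the model is often sparse, but the messages are dense. We determine how many dense messages are needed. The average loss is $L$-smooth and $\rho$-weakly convex in the $\ell_1$-norm, the regularizer is convex and separable, and the data are arbitrarily heterogeneous. We show that, in high dimension $d$, finding an $\epsilon$-stationary point from initial gap $\Delta$ takes $\tilde\Theta(d(1+\rho\Delta/\epsilon^2))$ bits on the busiest client link. Under a proximal Polyak–Łojasiewicz inequality with constant $\mu$, it takes $\tilde\Theta(d(1+\rho/\mu))$ bits. The smoothness constant enters only through logarithms. The upper bounds are attained with an accelerated number of rounds. The lower bounds hold for all randomized protocols, already for quadratic losses with a unique, sparse stationary point.

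*Keywords:* composite federated learning; non-convex optimization; heterogeneous data; communication complexity.

## 1 Introduction

In federated learning (FL), $n$ clients train one model by exchanging messages with a server. Sparsity and bounds on the parameters are imposed through a shared regularizer, which leads to the problem

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^n f_i,\quad g(x)=\sum_{k=1}^d g_k(x_k).\tag{1}$$

Only client $i$ knows the smooth, possibly non-convex loss $f_i$. Everyone knows the convex function $g$. We do not assume that the losses are similar.

Averaging sparse local models destroys their sparsity [2]. Zhang, Hu and Johansson [1] avoid this by communicating the model *before* the proximal step. That vector is linear in the gradients, so it can be averaged without distortion. It is also dense. Every round costs $d$ numbers per client, even if only a few coordinates ever become active.

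We ask whether this dense traffic is necessary. Most of it only confirms that inactive coordinates should remain inactive. The issue is how often that confirmation must be repeated.

We measure stationarity by the largest violation of the optimality conditions,

$$\operatorname{res}(x):=\min\{\|\nabla f(x)+\chi\|_\infty:\chi\in\partial g(x)\},$$

and call $x$ *$\epsilon$-stationary* if $\operatorname{res}(x)\le\epsilon$. Curvature is measured in the dual norm $\ell_1$, which suits sparse learning. For logistic regression with features in $[-1,1]$, the $\ell_1$ smoothness constant is at most $1/4$, whereas the Euclidean one can be $d/4$.

Our answer is that the number of dense messages is governed by the negative curvature of $f$.

### 1.1 Related work

**Composite FL.** FedDA [2], the method of [1] and FedNMap [3] all exchange dense vectors in every round. FedNMap removes the bounded-subgradient assumption of [1] and obtains linear speedup. Compression with error feedback is studied in [4] for non-convex problems and in [5] for convex ones. Their round bounds grow as the compression becomes stronger, so they do not give a worst-case reduction of the total traffic. These works use Euclidean smoothness.

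**Bit complexity.** The study of the bits needed for convex optimization goes back to [6]. Bounds for regression, linear programming and finite sums are given in [7, 8]. Sparse learning is known to require communication linear in $d$ in several settings [9, 10], which accounts for one dense message. The non-convex lower bounds of [11] concern restricted algorithms that communicate through a prescribed compressor. We know of no earlier bound that forces an arbitrary protocol to send many dense messages in order to find a sparse stationary point.

**Tools.** Accelerated proximal-point schemes for weakly convex problems appear in [12, 13]. Our basic step is accelerated dual averaging with a strongly convex regularizer [14, 15]. Our smoothing uses the idea behind the entropic barrier [16]. Tracking slacks with heavy-hitter sketches [17] is a technique from robust interior-point methods [18]. Sampling coordinates of a mirror-descent iterate is used in [9]. The planting argument in our lower bound follows Raz and Wigderson [19].

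### 1.2 Contributions

Let $N=1+\rho\Delta/\epsilon^2$ and $K=\sqrt{NL\Delta/\epsilon^2}$. The quantity $K$ has the form of the accelerated iteration bound for weakly convex problems, and $K$ dense rounds cost $\tilde O(dK)$ bits per client.

- We give a protocol with $\tilde O(K)$ rounds and $\tilde O(dN+\sqrt d\,K)$ bits per client, counting both directions. It handles every separable convex regularizer, including box constraints.
- We prove that every protocol needs $\Omega(d\min\{N,\sqrt d\})$ bits on some link. For $\rho=L$ and large $d$, the equivalent of one dense message for each of the $L\Delta/\epsilon^2$ steps of a descent method is unavoidable.
- We prove both statements with $N=1+\rho/\mu$ under the proximal Polyak–Łojasiewicz (PL) inequality. So this inequality cannot replace convexity as far as communication is concerned.

**Notation.** We write $B_\psi(a,b)=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle$. The vectors $e_k$ form the standard basis, and $\mathbf 1$ is the all-one vector. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides powers of $\log(nd\Gamma L\Delta/\epsilon^2)$, with $\Gamma$ from Assumption 3.2, and also of $\log(L/\mu)$ in the PL case. The *cost* of a protocol is the largest number of bits exchanged between the server and one client.

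## 2 Proposed algorithm

We first state the protocol and then explain its design.

### 2.1 Per-client implementation

Fix a large absolute constant $C_1$, and then a small absolute constant $c$. Constants written $C$ never depend on $c$. Put

$$D=2d,\quad \ell=\log(1+D),\quad \nu=\frac{\rho+\epsilon^2/\Delta}{c},\quad \kappa=64C_1\ell^2\nu,\quad L_h=L+\kappa .$$

In the PL case, use $\nu=(\rho+\mu)/c$.

**Stages.** A stage starts from a public point $x$ and a public bound $\xi\ge\operatorname{res}(x)$ with $\xi>\epsilon$. Set

$$R=\frac{4\xi}{\kappa},\qquad \lambda=\frac{\xi}{16\ell},\qquad \zeta=\frac{\epsilon^2}{10^4L_h\xi},\qquad \omega(t)=\int_0^t\log\Big(1+\frac{Dt'}{R}\Big)dt'.$$

The stage approximately minimizes

$$F(x+y)+\Theta(y),\qquad \Theta(y)=\frac\kappa2\|y\|_1^2+\lambda\sum_k\omega(|y_k|).\tag{2}$$

Write $y=Mw$ with $M=[I,-I]$ and $w\in[0,R]^D$. Define

$$h_i(w)=f_i(x+Mw)+\frac\kappa2(\mathbf 1^\top w)^2,\qquad h=\frac1n\sum_ih_i .$$

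For $k\le d$ and $t\in[0,R]$, let $G_k(t)=g_k(x_k+t)-g_k(x_k)+\lambda\omega(t)$. Define $G_{d+k}$ in the same way with $x_k-t$. Both are $+\infty$ outside $[0,R]$. Let $G(w)=\sum_kG_k(w_k)$.

A dual vector $s\in\mathbb R^D$ plays the role of the pre-proximal model. Its proximal image is

$$P(s)=\operatorname*{argmin}_w\ \langle s,w\rangle+G(w).$$

For a temperature $\beta>0$, let $z_k(s_k)$ and $\sigma_k(s_k)$ be the mean and standard deviation of the density proportional to $\exp(-(s_kt+G_k(t))/\beta)$. Put $b_k=\beta/\sigma_k$. A coordinate with $\operatorname{dom}G_k=\{0\}$ is fixed at zero, is never tracked or sampled, and is ignored from now on.

**Epochs.** A stage consists of epochs. Each has an error level $\mathcal E$, which starts at $\mathcal E_0=4\xi R$. Let

$$r_0=\sqrt{\mathcal E_0/\nu},\qquad \gamma=\frac{c\nu\zeta^2}{DR+r_0}.$$

Let $S$ be the upper bound, given by Assumption 3.2, on $\|\nabla h(w)\|_\infty+3\xi$ over $\|w\|_1\le R+18r_0$. An epoch uses

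$$\beta=\frac{c\mathcal E}{D\Lambda},\qquad\text{where}\quad \Lambda\ge1+\log(1+RS/\beta).$$

A value $\Lambda=O(\log(2+DRS/\mathcal E))$ satisfies this condition.

Let $T=2^H$ be the least power of two with $H\ge2$ and $\alpha:=2^{16}/T^2\le c\nu/L_h$. Finally, set $\delta=1/H$, $m=\lceil\sqrt D\rceil$ and $\eta=\min\{1,\sqrt{m/T}\}$.

**States.** Within an epoch, a state is a triple $(A,u,s)$. The weight $A$ and the point $u$ are public. The vector $s=\frac1n\sum_is^{(i)}$ is distributed: client $i$ holds the share $s^{(i)}$. Everyone holds an approximation $\tilde s$. Two operations access $s$.

*Sample$(s,\tilde s)$.* The server draws $k_1,\dots,k_m$ independently with probabilities $\pi_k\propto\sigma_k(\tilde s_k)$. It collects and broadcasts these entries of $s$. Everyone forms the unbiased estimate

$$\hat z=z(\tilde s)+\frac1m\sum_{j=1}^m\frac{z_{k_j}(s_{k_j})-z_{k_j}(\tilde s_{k_j})}{\pi_{k_j}}\,e_{k_j}\quad\text{of } z(s).$$

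*Track$(s,\tilde s,s^+)$.* Let $\theta_k$ be the largest number $2^j\gamma$, $j\in\mathbb Z$, not exceeding $\eta b_k(\tilde s_k)/(6(H+1))$. Put $X_k=(s^+_k-s_k)/\theta_k$, except that $X_k=0$ if $\theta_k>2S$. The sketch of Lemma A.3, with failure probability $1/(40T)$, finds a set containing all $k$ with $|X_k|\ge1$. On this set the server collects and broadcasts $\tilde s^+_k=s^+_k$. Elsewhere $\tilde s^+_k=\tilde s_k$.

**Algorithm 1.** Start from $x=0$ and $\xi=\Gamma\sqrt{L\Delta}$. While $\xi>\epsilon$, perform the following stage. Then output $x$.

1. By a dense exchange, agree on $s\in\gamma\mathbb Z^D$ with $\|s-\nabla h(0)-2\xi\mathbf 1\|_\infty\le\gamma$. Set $\mathcal E=\mathcal E_0$.
2. While $\mathcal E>\nu\zeta^2$, perform an epoch:
   - Run an odd, logarithmic number of independent copies of Run$(H)$ from $(0,z(s),s)$, with $\tilde s=s^{(i)}=s$. A copy that exceeds the budget of Lemma A.4 is stopped and returns $s$.
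   - Collect the final dual vectors. Replace $s$ by their coordinatewise median, rounded toward zero to $\gamma\mathbb Z^D$. Broadcast $s$ and halve $\mathcal E$.
3. Set $\hat x=x+MP(s)$ and $\hat p=\kappa\|\hat x-x\|_1$. By a dense exchange, agree on $v$ with $\|v-\nabla f(\hat x)\|_\infty\le L\zeta$.
4. Replace each $x_k$ by the point of $I_k=\{t:\operatorname{dist}(-v_k,\partial g_k(t))\le\hat p+\xi/8\}$ nearest to $\hat x_k$. Replace $\xi$ by $\hat p+\xi/4$.

**Algorithm 2: Run$(j)$.** The input is $(A,u,s)$ with $\tilde s$. The output is $(A^+,u^+,s^+)$ with $\tilde s^+$.

*If $j=0$*, and this is the $t$-th such call, take a gradient step.

1. Set $a=\alpha t$ and $A^+=A+a$. Draw $\hat z=\text{Sample}(s,\tilde s)$ and set $y=(Au+a\hat z)/A^+$.
2. Client $i$ rounds $\nabla h_i(y)$ to $v_i\in\gamma\mathbb Z^D$. Its new share is $((1+A)s^{(i)}+av_i)/(1+A^+)$.
3. Compute $\tilde s^+=\text{Track}(s,\tilde s,s^+)$. Draw $\hat z^+=\text{Sample}(s^+,\tilde s^+)$ and set $u^+=(Au+a\hat z^+)/A^+$.

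*If $j\ge1$*, apply Run$(j-1)$ twice in succession to reach $(A',u',s')$. Then make the partial restart

$$\big(A^+,A^+u^+,(1+A^+)s^+\big)=(1-\delta)\big(A',A'u',(1+A')s'\big)+\delta\big(A,Au,(1+A)s\big).\tag{3}$$

Each client applies (3) to its own share. Finally, compute $\tilde s^+=\text{Track}(s,\tilde s,s^+)$.

### 2.2 Intuition for the design

**1) The pre-proximal model is rarely assembled.** As in [1], the dual vector is linear in the clients' gradients. We use this to sketch it. Disagreements between clients cancel when the sketches are averaged, so heterogeneity affects only the word length.

**2) The proximal map has positive temperature.** The exact map is flat at a kink of $g_k$. A dual coordinate can move there without any progress in the optimization, and yet it must be watched. After smoothing, moving $s_k$ by its local scale $b_k$ produces a Bregman divergence of at least $\beta/8$. An epoch can afford $\tilde O(\mathcal E/\beta)=\tilde O(d)$ such moves.

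**3) Partial restarts control every time scale.** The usual analysis of acceleration bounds only the divergence between consecutive iterates. Jensen's inequality in (3) bounds it across every dyadic time interval. Each gradient loses only a factor $(1-\delta)^H\ge1/4$ of its weight.

**4) Negative curvature limits a stage.** The weight $\kappa$ must dominate $\rho$ but need not dominate $L$. The number of stages is therefore $\tilde O(N)$.

## 3 Analysis

**Assumption 3.1.** Each $g_k:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, convex and minimized at $0$. Moreover, $F(0)-F^\star\le\Delta<\infty$, where $F^\star=\inf F$.

This covers the $\ell_1$-norm, the elastic net, and sign and box constraints. The subgradients need not be bounded.

**Assumption 3.2.** The $f_i$ are differentiable. There are $0\le\rho\le L$ and $\Gamma\ge1$ such that, for all $x,y$ and $i$,

$$\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1,\qquad B_f(y,x)\ge-\tfrac\rho2\|y-x\|_1^2,$$

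$$\|\nabla f_i(x)\|_\infty\le\Gamma\big(\sqrt{L\Delta}+L\|x\|_1\big).$$

The first two conditions concern only the average loss. They follow from their Euclidean counterparts with the same constants, and $\rho=L$ is always admissible. The third condition serves to initialize $\xi$ and to bound word lengths.

**Assumption 3.3 (proximal PL).** For some $0<\mu\le L$ and all $x\in\operatorname{dom}g$, we have $\operatorname{res}(x)^2\ge2\mu(F(x)-F^\star)$.

This is the subdifferential form of the inequality [3, 20], stated in the $\ell_\infty$-norm.

Throughout, $n,d\ge2$ and $\epsilon^2\le L\Delta$. All parameters are public. Local computation is exact, and messages are finite bit strings.

**Theorem 3.4 (General non-convex case).** *Under Assumptions 3.1 and 3.2, let*

$$N=1+\frac{\rho\Delta}{\epsilon^2},\qquad K=N\sqrt{\frac{L}{\rho+\epsilon^2/\Delta}} .$$

*With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point in $\tilde O(K)$ rounds and at cost $\tilde O(dN+\sqrt d\,K)$.*

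Compared with $K$ dense rounds, this saves a factor $\min\{K/N,\sqrt d\}$, up to logarithms.

**Theorem 3.5 (Proximal PL case).** *If Assumption 3.3 also holds, the same conclusion holds with*

$$N=1+\frac\rho\mu,\qquad K=N\sqrt{\frac{L}{\rho+\mu}} .$$

*On success, the output also satisfies $F(x)-F^\star\le\epsilon^2/(2\mu)$.*

Here the accuracy enters only through logarithms. The next theorem shows that the term $dN$ is necessary in both cases. It allows arbitrary messages, any number of rounds, shared randomness and unlimited local computation.

**Theorem 3.6 (Lower bound).** *Let $\Gamma\ge201n$, and let $N$ be as in Theorem 3.4. There is a regularizer $g$, equal to $2\epsilon\|x\|_1$ plus the indicator of a box $[0,\varsigma]^d$, with the following property. Suppose that a protocol's server outputs an $\epsilon$-stationary point with probability at least $2/3$ whenever Assumptions 3.1 and 3.2 hold. Then the protocol has cost*

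$$\Omega\big(d\min\{N,\sqrt d\}\big).$$

*If $\epsilon^2\le\mu\Delta$ and $\mu\le L/9$, the same holds under the additional Assumption 3.3, with $N$ as in Theorem 3.5. In both cases the hard instances have quadratic losses and exactly one $\epsilon$-stationary point, which has at most $N$ nonzero entries.*

Thus, for $d\ge\max\{N^2,(K/N)^2\}$, the optimal cost is $\tilde\Theta(dN)$ in both cases.

**Remark 3.7.** The bounds are not claimed to match for smaller $d$. They concern $\ell_1$ curvature and the $\ell_\infty$ residual, and the Euclidean smoothness constant of the hard instances can grow with $d$. The upper bounds use full participation and exact local gradients. Their constants and logarithmic factors are large, and we make no claim about practical performance.

## 4 Conclusions

For separable regularizers in high dimension, we have determined the bit complexity of non-convex composite FL up to logarithmic factors. Ill-conditioning increases the number of rounds of our protocol, but these additional rounds need only short messages on average. Negative curvature forces dense traffic, even when the solution is sparse and the proximal PL inequality holds. Non-separable regularizers, such as the nuclear norm, and the range $N>\sqrt d$ are not settled here.

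## A Appendix

### A.1 The subproblem of a stage

Assumption 3.2 and the convexity of $g$ give

$$F(x')\ge F(x)-\operatorname{res}(x)\|x'-x\|_1-\tfrac\rho2\|x'-x\|_1^2.\tag{4}$$

Since $\kappa\ge2\rho$, the objective (2) is at least $F(x)-\xi\|y\|_1+\frac\kappa4\|y\|_1^2$. It therefore has a minimizer $y^\star$, and $\|y^\star\|_1\le R$. Let $w^\star$ list the positive and negative parts of $y^\star$. Put $\bar x=x+y^\star$, $p=\kappa\|y^\star\|_1\le4\xi$ and $s^\star=\nabla h(w^\star)$. Define

$$U_{k,s}(t)=st+G_k(t)-\min_{t'}\{st'+G_k(t')\},\qquad \operatorname{gap}(s)=\sum_kU_{k,s_k}(w_k^\star).$$

Each summand of $\operatorname{gap}$ is nonnegative, convex and $R$-Lipschitz in $s_k$.

**Lemma A.1.** *We have $\operatorname{res}(\bar x)\le p+\xi/16$, $F(\bar x)\le F(x)-p^2/(2\kappa)$ and $\operatorname{gap}(s^\star)=0$. The vector in Step 1 of Algorithm 1 satisfies $\operatorname{gap}(s)\le\mathcal E_0$.*

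*Proof.* Every subgradient of $\Theta$ at $y^\star$ has $\ell_\infty$-norm at most $p+\lambda\omega'(R)=p+\xi/16$. The optimality condition for (2) gives the first claim. Comparison with $y=0$ gives the second.

For $a,a'\ge0$, convexity gives $g_k(x_k+a-a')+g_k(x_k)\le g_k(x_k+a)+g_k(x_k-a')$. Hence

$$h(w)+G(w)\ge F(x+Mw)+\Theta(Mw)-g(x),$$

with equality at $w^\star$. So $w^\star$ minimizes $h+G$, and $-s^\star\in\partial G(w^\star)$. This is the third claim.

Since $\operatorname{res}(x)\le\xi$, we have $\langle\nabla h(0),w\rangle+G(w)\ge-\xi\|w\|_1$. As $\gamma\le\xi$, the vector in Step 1 has $\min_w\{\langle s,w\rangle+G(w)\}=0$. Therefore

$$\operatorname{gap}(s)\le3\xi R+\langle\nabla h(0),w^\star\rangle+G(w^\star)\le3\xi R+\tfrac\rho2R^2\le4\xi R .$$

The middle inequality uses the weak convexity of $h$ and $h(w^\star)+G(w^\star)\le h(0)$. ∎

### A.2 Preliminary lemmas

Fix an epoch and put $r=\sqrt{\mathcal E/\nu}\le r_0$. Define

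$$W_k(s)=\int e^{-U_{k,s}(t)/\beta}dt,\qquad \Phi(s)=\operatorname{gap}(s)+\beta\sum_k\log\frac{W_k(s_k)}{W_k(0)} .$$

Up to a constant, the $k$-th summand $\Phi_k$ equals $s_kw_k^\star+\beta\log\int e^{-(s_kt+G_k(t))/\beta}dt$. Thus $\Phi$ is convex, with

$$\nabla\Phi(s)=w^\star-z(s),\qquad \Phi_k''=\sigma_k^2/\beta=\beta/b_k^2 .$$

Let $\mathcal S=\{s:\|s\|_\infty\le S,\ \Phi(s)\le320\mathcal E\}$ and $\mathcal S^+=\mathcal S+[-\lambda,\lambda]^D$.

We use two published facts about a real random variable $Y$ with a log-concave density.

- We have $|\mathbb E(Y-\mathbb EY)^3|\le2(\operatorname{Var}Y)^{3/2}$ [16].
- If the density is proportional to $e^{-V_0-V_1}$, with $V_0''>0$ and $V_1$ convex and possibly extended-valued, then $\operatorname{Var}Y\le\mathbb E[1/V_0''(Y)]$ (the Brascamp–Lieb inequality [21]).

**Lemma A.2.** *If $C_1$ is large enough, then $\nu r\le\lambda$ and the following hold.*

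1. *$|\Phi(s)-\operatorname{gap}(s)|\le c\mathcal E$ whenever $\|s\|_\infty\le S$.*
2. *Each $b_k$ is $1$-Lipschitz, and $B_\Phi(s,s')\ge\frac\beta8\sum_k\min\{1,(s'_k-s_k)^2/b_k(s_k)^2\}$.*
3. *If $s\in\mathcal S$, then $\|z(s)-w^\star\|_1\le r$. If $\operatorname{gap}(s)\le\mathcal E$, then $\|P(s)-w^\star\|_1\le r$.*
4. *If $s,s'\in\mathcal S^+$, then $\sum_k\sigma_k(s_k)\le r$ and $B_\Phi(s,s')\ge\nu\|z(s)-z(s')\|_1^2$.*

*Proof.* The parameters satisfy $\nu=\lambda/(C_1\ell R)$ and $\mathcal E\le64\ell\lambda R$. So $\nu r\le\lambda$ if $C_1\ge64$.

(1) Contracting toward the minimizer of the convex function $U_{k,s}$ by a factor $\tau\in(0,1]$ gives

$$W_k(s)\ge\tau\int e^{-\tau U_{k,s}/\beta}.\tag{5}$$

Also $U_{k,s}\le U_{k,s'}+R|s-s'|$. With $\tau=1/(1+R|s-s'|/\beta)$ we get $W_k(s)\ge\tau W_k(s')/e$. By symmetry, $|\log(W_k(s)/W_k(0))|\le\Lambda$ for $|s|\le S$. Sum over $k$.

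(2) The derivative of $\sigma_k^2$ is $-1/\beta$ times the third central moment. Thus $|\sigma_k'|\le\sigma_k^2/\beta$, that is, $|b_k'|\le1$. With $q=|s_k'-s_k|/b_k(s_k)$, Taylor's formula gives

$$B_{\Phi_k}(s_k,s_k')\ge\beta\int_0^q\frac{t\,dt}{(1+t)^2}\ge\frac\beta8\min\{1,q^2\}.$$

(3) Inequality (5) is an equality at $\tau=1$. Differentiating there shows that $U_{k,s_k}$ has mean at most $\beta$ under the density defining $z_k$. By Jensen's inequality, $U_{k,s_k}(z_k)\le\beta$.

Since $U_{k,s}\ge0$ and $\omega''(t)=1/(t+R/D)$, comparison with the midpoint gives

$$U_{k,s}(t)+U_{k,s}(t')\ge\frac{\lambda(t-t')^2}{4(\max\{t,t'\}+R/D)} .$$

Let $q=\|z(s)-w^\star\|_1$. By Cauchy–Schwarz and part (1),

$$q^2\le\frac4\lambda(q+2R)(\operatorname{gap}(s)+\beta D)\le\frac{C\mathcal E}{\lambda}(q+2R).$$

This gives first $q\le C\ell R$, and then $q^2\le C\ell R\mathcal E/\lambda\le r^2$. The proof for $P(s)$ is the same, using $U_{k,s_k}(P_k(s))=0$.

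(4) The Brascamp–Lieb inequality gives

$$|z_k'|=\sigma_k^2/\beta\le(z_k+R/D)/\lambda.\tag{6}$$

Moving $s_k$ by at most $\lambda$ therefore changes $z_k+R/D$ by at most a factor $e$. By the proof of part (3), $\|z(s)\|_1+R\le C\ell R$ on $\mathcal S^+$. Hence $(\sum_k\sigma_k)^2\le CD\beta\ell R/\lambda\le r^2$.

By (6) and convex conjugacy,

$$B_{\Phi_k}(s_k,s_k')\ge\frac{\lambda(z_k(s_k)-z_k(s'_k))^2}{2(\max\{z_k(s_k),z_k(s_k')\}+R/D)} .$$

Cauchy–Schwarz completes the proof. ∎

The next lemma is a form of CountSketch [17].

**Lemma A.3.** *Let $X\in\mathbb R^D$ be the average of vectors held by the clients, and let $\mathcal M=\sum_k\min\{1,X_k^2\}$. With probability at least $1-p_0$, the server finds a set of size $O(1+\mathcal M)$ containing every $k$ with $|X_k|\ge1$. This takes $O(\log D)$ rounds, $O((1+\mathcal M)\log(D/p_0))$ signed sums from each client, and seeds of polylogarithmic length.*

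*Proof.* For $q=1,2,4,\dots$, run $O(\log(D/p_0))$ independent trials. A trial hashes the coordinates pairwise independently into $q$ buckets and assigns four-wise independent signs. The server averages the clients' bucket sums. Call a bucket *large* if the result has absolute value at least $1/2$. Select $k$ if its bucket is large in at least $1/8$ of the trials. Stop when at most $q$ indices are selected.

Suppose $|X_k|\ge1$. Given the hash, its bucket sum has second moment at least $1$, and fourth moment at most three times the squared second moment. By the Paley–Zygmund inequality, the bucket is large with probability at least $3/16$, for every $q$.

Suppose $|X_k|<1/4$. A large bucket requires a collision with an entry of magnitude at least $1$, or a contribution of magnitude at least $1/4$ from the other entries. By a union bound and Chebyshev's inequality, this has probability at most $16\mathcal M/q$. That is at most $1/16$ once $q\ge256\mathcal M$.

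Apply Hoeffding's inequality and a union bound. With probability $1-p_0$, all entries of the first kind are always selected, and none of the second kind is selected once $q\ge256\mathcal M$. At most $16\mathcal M$ entries have magnitude at least $1/4$, so the procedure has stopped by then. ∎

### A.3 One epoch

**Lemma A.4.** *Suppose that $\operatorname{gap}(s)\le\mathcal E$ and $\|s\|_\infty\le S$. With probability at least $0.9$, one copy of Run$(H)$ ends with $\operatorname{gap}(s^+)\le\mathcal E/16$ and $\|s^+\|_\infty\le S$, after $O(T\log D)$ rounds and $\tilde O(d+\sqrt d\,T)$ transmitted numbers per client.*

*Proof.* We analyze the process in which any index missed by a sketch is added to its output. There are fewer than $2T$ calls. So, except with probability $0.05$, every sketch satisfies Lemma A.3 and this process is the actual one.

**Step 1: Weights.** By (3), each call adds to $(A,Au)$ a nonnegative combination of the pairs $(1,\hat z^+)$ drawn within it. Each weight $\alpha t$ is multiplied by $1-\delta$ at most $H$ times. Therefore $A\le\sum_t\alpha t\le2^{16}$ always, and $A\ge2^{13}$ at the end. At gradient step $t$,

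$$a^2/A^+\le8\alpha,\qquad a^2/A\le16\alpha\quad\text{if }t\ge2.\tag{7}$$

**Step 2: Tracking.** Measure the error in coordinate $k$ by $|\int_{s_k}^{\tilde s_k}dt/b_k(t)|$. By Lemma A.2(2), $b_k$ and $\sigma_k$ vary by at most a factor $e$ over a distance of at most $1$ in this metric.

Suppose the input error of a call is at most $1$. A coordinate that Track does not refresh satisfies

$$|s_k^+-s_k|<\theta_k\le\frac{\eta\, b_k(s_k)}{2(H+1)} .$$

Its output error thus exceeds its input error by at most $\eta/(H+1)$. The input of a call is either its parent's input or its elder sibling's output. By induction, the input error at depth $j$ is at most $j\eta/(H+1)$. Hence all errors are at most $\eta$.

Since $z_k'=-\sigma_k/b_k$, we have $|z_k(s_k)-z_k(\tilde s_k)|\le e\eta\sigma_k(\tilde s_k)$. For $s\in\mathcal S^+$, Lemma A.2(4) now gives

$$\hat z-z(s)=\sum_{j=1}^m\chi_j,\qquad \|\chi_j\|_1\le16\eta r/m,\tag{8}$$

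where the $\chi_j$ are conditionally independent and centered. Also, by Lemma A.2(2), the vector sketched by Track satisfies

$$\mathcal M\le\frac{CH^2}{\eta^2\beta}B_\Phi(s,s^+).\tag{9}$$

**Step 3: The auxiliary function.** Put $\phi(u)=B_h(u,w^\star)$ and

$$\Omega(A,u,s)=A\phi(u)+(1+A)\Phi(s).$$

Call a state *bounded* if $\|s\|_\infty\le S$ and if $u$ and all samples drawn so far lie within $\ell_1$-distance $18r$ of $w^\star$. We have $\rho r^2\le c\mathcal E$ and $\Phi(s)\ge-c\mathcal E$. So, for small $c$, both terms of $\Omega$ are at least $-\mathcal E/2$ at a bounded state.

Call a bounded state *good* if $\Omega\le319\mathcal E$. A good state has $s\in\mathcal S$ and $A\phi(u)\le320\mathcal E$. The initial state is good.

We claim that a gradient step from a good state produces a bounded state with $s^+\in\mathcal S^+$. By (8) and Lemma A.2(3), $\hat z$ and $y$ are within $17r$ and $18r$ of $w^\star$, respectively. So $v=\frac1n\sum_iv_i$ has $\|v\|_\infty\le S$, and $\|s^+\|_\infty\le S$.

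Move from $u$ by $\|\nabla\phi(u)\|_\infty/(3L_h)$ along the steepest coordinate. Using smoothness and $\phi\ge-\frac\rho2\|\cdot-w^\star\|_1^2$, we obtain

$$\|\nabla\phi(u)\|_\infty^2\le6L_h\big(\phi(u)+\rho\|u-w^\star\|_1^2\big).$$

Together with (7) and $\|y-u\|_1\le36ra/A^+$, this gives for $t\ge2$

$$a\|v-s^\star\|_\infty\le C\big(\sqrt{\alpha L_h\mathcal E}+\alpha L_hr+\gamma\big)\le\nu r .$$

The last step uses $\alpha L_h\le c\nu$ and $\gamma\le c\nu r$. For $t=1$ the same bound follows from $a=\alpha$ and $\|\nabla\phi(y)\|_\infty\le18L_hr$.

The set $\mathcal S$ is convex and contains $s^\star$, so it contains $s^\circ=((1+A)s+as^\star)/(1+A^+)$. We have $\|s^+-s^\circ\|_\infty\le\nu r\le\lambda$, so $s^+\in\mathcal S^+$. Adding the inequality of Lemma A.2(4) in both orders gives $\|z(s^+)-z(s^\circ)\|_1\le r/2$. By (8), $\hat z^+$ is within $18r$ of $w^\star$. This proves the claim.

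**Step 4: Descent in a gradient step.** Start from a good state and condition on the past. Write $z=z(s)$, $z^+=z(s^+)$ and $\tau=a/A^+$.

Expand $\Phi(s)$ and $\Phi(s^\star)$ around $s^+$, with weights $1+A$ and $a$. Since $\Phi(s^\star)\le c\mathcal E$,

$$(1+A^+)\Phi(s^+)+B_\Phi(s,s^+)+a\langle v-s^\star,z^+-w^\star\rangle\le(1+A)\Phi(s)+ac\mathcal E.\tag{10}$$

Expand $\phi(u^+)$ around $y$, and apply weak convexity between $y$ and each of $u$ and $w^\star$. Since $A\tau^2\le a$,

$$A^+\phi(u^+)\le A\phi(u)+a\langle\nabla h(y)-s^\star,\hat z^+-w^\star\rangle+A^+B_h(u^+,y)+Ca\rho r^2.\tag{11}$$

It remains to bound $\psi(u^+)$, where $\psi=B_h(\cdot,y)$. Let $\bar y=(1-\tau)u+\tau z$ and $\bar u=(1-\tau)u+\tau z^+$. Apply smoothness to the summands of $\hat z^+-z^+$ one at a time. By (8),

$$\mathbb E\psi(u^+)\le\mathbb E\psi(\bar u)+CL_h\tau^2\eta^2r^2/m .$$

Smoothness also gives $\psi(\bar u)+\psi(2\bar y-\bar u)\le2\psi(\bar y)+L_h\|\bar u-\bar y\|_1^2$. Weak convexity gives $\psi(2\bar y-\bar u)\ge-C\rho\tau^2r^2$ and

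$$\psi(\bar y)\le\langle\nabla h(y)-\nabla h(\bar y),y-\bar y\rangle+C\rho\tau^2r^2.$$

Write $y-\bar y=\tau\sum_j\chi_j$. Since $y-\tau\chi_j$ is independent of $\chi_j$, the expected inner product equals

$$\sum_j\mathbb E\langle\nabla h(y)-\nabla h(y-\tau\chi_j),\tau\chi_j\rangle\le CL_h\tau^2\eta^2r^2/m .$$

Combining these estimates with (7) and $\eta^2/m\le1/T$ gives

$$A^+\mathbb E\psi(u^+)\le8\alpha L_h\mathbb E\|z^+-z\|_1^2+C\alpha L_hr^2/T+Ca\rho r^2.$$

By Lemma A.2(4), the first term is at most $\frac12\mathbb EB_\Phi(s,s^+)$. Now add (10) and (11). Since $\hat z^+$ is conditionally unbiased, the inner products cancel in expectation, up to $2a\gamma r\le2ac\mathcal E$. As $\delta\le1/2$, we obtain

$$\mathbb E\big[\Omega^++\delta B_\Phi(s,s^+)\big]\le\Omega+Cc\,(a+1/T)\,\mathcal E.\tag{12}$$

**Step 5: Descent in a partial restart.** Suppose both states on the right of (3) are good. The new state is then bounded. Expanding around $s^+$ gives

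$$(1+A^+)\Phi(s^+)+\delta B_\Phi(s,s^+)\le(1-\delta)(1+A')\Phi(s')+\delta(1+A)\Phi(s).$$

The corresponding Jensen inequality for $A\phi(u)$ holds up to $\frac\rho2\delta A\|u'-u\|_1^2$. By Step 1, $\|u'-u\|_1\le36r(A'-A)/A'$. Therefore

$$\Omega^++\delta B_\Phi(s,s^+)\le(1-\delta)\Omega'+\delta\Omega+Cc\,\delta(A'-A)\,\mathcal E.\tag{13}$$

On each of the $H$ levels, the increments $A'-A$ sum to at most $2^{16}$. So, for small $c$, the error terms in (12) and (13) sum to at most $\mathcal E$ over the whole run.

**Step 6: A supermartingale.** At any moment, let $\Omega_0,\dots,\Omega_{q-1}$ be the values at the inputs of the open calls with $j\ge1$, outermost first. Thus $q\le H$. With $\Omega$ the current value, put

$$Z=\sum_{j<q}\delta(1-\delta)^j\Omega_j+(1-\delta)^q\Omega .$$

This is a convex combination in which $\Omega$ has weight at least $1/4$. Opening a call leaves $Z$ unchanged. A gradient step changes it by a multiple of $\Omega^+-\Omega$. A partial restart changes it by a multiple of $\Omega^+-(1-\delta)\Omega'-\delta\Omega$. Both multiples lie in $[1/4,1]$.

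Let $V$ be the sum of $B_\Phi(s,s^+)$ over the completed calls, and let $\mathrm{Err}$ be the sum of their error terms. Define

$$Y=Z+2\mathcal E+\tfrac\delta4V-\mathrm{Err},$$

and stop when $Y$ first exceeds $80\mathcal E$.

While all states are bounded, $Y\ge\frac14(\Omega+\mathcal E)+\frac\delta4V\ge0$. In particular, $Y\le80\mathcal E$ makes the current state good. By Steps 3 and 5 and induction, all states before stopping are good, and the state at stopping is bounded.

By (12) and (13), the stopped process is a nonnegative supermartingale. It starts at $\Phi(s)+2\mathcal E\le4\mathcal E$. By the maximal inequality, it never stops with probability at least $0.95$.

In that event the final state satisfies

$$\operatorname{gap}(s^+)\le320\mathcal E/2^{13}+c\mathcal E\le\mathcal E/16,$$

and $V\le320H\mathcal E$. By (9), the sum of $\mathcal M$ over all sketches is $O(H^3D\Lambda/\eta^2)=\tilde O(d+\sqrt d\,T)$. Sampling uses $O(mT)$ further numbers. Each call takes $O(\log D)$ rounds of its own. ∎

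### A.4 Proofs of Theorems 3.4 and 3.5

**Every epoch succeeds.** Suppose an epoch uses $q$ copies. By Lemma A.4, at least $3q/4$ of them succeed, except with probability $e^{-\Omega(q)}$.

Fix a coordinate $k$. By convexity, the $k$-th summand of $\operatorname{gap}$ at the median is at most its value at each of at least $q/2$ copies. At least $q/4$ of these copies are successful. The summands are nonnegative, so

$$\operatorname{gap}(\text{median})\le\frac4q\sum_{\text{successful copies}}\operatorname{gap}\le\frac{\mathcal E}4 .$$

Rounding adds at most $\gamma DR\le c\mathcal E$. The rounded median also lies in $[-S,S]^D$. Hence the hypothesis of Lemma A.4 holds with $\mathcal E/2$. The number of epochs is bounded below, and a logarithmic $q$ makes all of them succeed with probability at least $2/3$. We assume this from now on.

**One stage.** After $\tilde O(1)$ epochs, $\mathcal E\le\nu\zeta^2$. Lemma A.2(3) then gives $\|\hat x-\bar x\|_1\le\zeta$, so $|\hat p-p|\le\kappa\zeta$. Note that $L_h\zeta\le10^{-4}\xi$. By Lemma A.1,

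$$\operatorname{dist}(-v_k,\partial g_k(\bar x_k))\le p+\xi/16+2L\zeta\le\hat p+\xi/8 .$$

Thus the closed interval $I_k$ contains $\bar x_k$. The new point $x^+$ lies coordinatewise between $\hat x$ and $\bar x$, so it is within $\zeta$ of both. It follows that

$$\operatorname{res}(x^+)\le\hat p+\xi/8+2L\zeta\le\xi^+ .$$

The invariant $\xi\ge\operatorname{res}(x)$ holds initially, because $0\in\partial g(0)$, and we have shown that it is preserved. Apply (4) at $x^+$ with $x'=\bar x$, and use Lemma A.1. This gives

$$\kappa\big(F(x^+)-F(x)\big)\le-\frac{p^2}2+\frac{\epsilon^2}{1000},\qquad \xi^+\le p+0.26\,\xi\le5\xi.\tag{14}$$

**Number of stages in Theorem 3.4.** Consider

$$\kappa(F(x)-F^\star)+\frac{\epsilon^2}{20}\log\frac\xi\epsilon ,$$

which is nonnegative while $\xi>\epsilon$. If $p\ge\xi/2$, then by (14) it changes by at most $(-\frac18+\frac1{1000}+\frac{\log5}{20})\epsilon^2$. Otherwise $\xi^+\le0.76\,\xi$, and it changes by at most $(\frac1{1000}+\frac{\log0.76}{20})\epsilon^2$. Both amounts are below $-\epsilon^2/100$. The number of stages is therefore

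$$O\big(1+\kappa\Delta/\epsilon^2+\log(\Gamma\sqrt{L\Delta}/\epsilon)\big)=\tilde O(N).$$

**Number of stages in Theorem 3.5.** Put $\Psi=\kappa(F(x)-F^\star)+\xi^2/4$. By (14), $(\xi^+)^2/4\le p^2/2+0.034\,\xi^2$, and hence

$$\Psi^+\le\Psi-\xi^2/5.\tag{15}$$

Assumption 3.3 gives $\Psi\le(\frac\kappa{2\mu}+\frac14)\xi^2$. Thus $\Psi$ contracts by a factor $1-\Omega(\mu/\kappa)$ per stage. The algorithm has stopped once $\Psi\le\epsilon^2/4$, which takes $\tilde O(\kappa/\mu)=\tilde O(N)$ stages.

**Word lengths.** Inequality (15) holds in both cases and bounds $\xi$ from above. Each stage moves $x$ by at most $R+\zeta$. By Assumption 3.2, the ratios $S/\gamma$, $RS/\mathcal E$ and $\|v_i\|_\infty/\gamma$ in a successful copy are polynomial in the quantities whose logarithms $\tilde O$ hides.

The weights $A$ and the entries of $(1+A)s^{(i)}/\gamma$ are integer multiples of $T^{-2}H^{-H}$. The scales $\theta_k/\gamma$ that are used are powers of two in a polynomial range, because $b_k\ge\beta/R$ and $\theta_k\le2S$. So every transmitted number is, in a public unit, a rational with $\tilde O(1)$ bits. Primal points are computed by everyone from the broadcasts and are never sent.

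Finally, $T=O(\sqrt{L_h/\nu})=\tilde O(K/N)$. A stage takes $\tilde O(T)$ rounds and $\tilde O(d+\sqrt d\,T)$ bits per client. Multiplying by $\tilde O(N)$ proves both theorems. Unsuccessful runs are cut off at this budget. ∎

### A.5 Proof of Theorem 3.6

We use the following theorem [22, 23]. Two parties hold subsets of a $U$-element set that share at most one element. Deciding with bounded error whether the subsets intersect requires $\Omega(U)$ bits, even with shared randomness.

In this subsection $m,p,q,a,b,u,W$ have new meanings. Let

$$J=\Big\lfloor\frac{\min\{N-1,\sqrt d\}}{2\cdot10^6}\Big\rfloor,\qquad m=\lfloor\sqrt{d/2}\rfloor .$$

Assume first that $J\ge1$. Then $m\ge12J$.

**The instance.** For $t\le J$, client 1 holds $\mathsf A_t\in\{0,1\}^{m\times m}$ and client 2 holds $\mathsf B_t\in\{0,1\}^{m\times m}$. We promise that $\mathsf A_t$ and $\mathsf B_t$ have exactly one common zero $(i_t,j_t)$, and that the rows $i_1,\dots,i_J$ are distinct. Put $W_{tij}=\mathsf A_{tij}+\mathsf B_{tij}-1$. This equals $-1$ at the common zero, and $0$ or $1$ elsewhere.

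The vector $x\in[0,1]^d$ consists of variables $u_{ij}$, $p_{ti}$, $q_{tj}$, $a_t$, $b_t$ and padding. This is possible because $m^2+2Jm+2J\le d$. Define

$$\begin{aligned}Q(x)={}&\frac{(\mathbf 1^\top x)^2}{40J}+\sum\text{padding}+3\sum_{i,j}u_{ij}+\sum_{t,i}p_{ti}+\sum_{t,j}q_{tj}\\&+20\sum_ta_t\Big(1-2b_t+4\sum_{t'<t}b_{t'}\Big)+200\sum_tb_t\Big(2\sum_jq_{tj}-1\Big)\\&+\sum_{t,i,j}W_{tij}\big(4a_tu_{ij}+2u_{ij}p_{ti}+402\,p_{ti}q_{tj}\big).\end{aligned}$$

The variable $b_t$ marks search $t$ as unfinished, and $a_t$ selects the first unfinished search. The shared array $u$ exposes the answer to that search. The variables $p_{t\cdot}$ and $q_{t\cdot}$ store the answer, which frees $u$ for the next search.

Let $x^\star$ have $p_{ti_t}=q_{tj_t}=1$ for all $t$, and all other entries zero.

**Lemma A.5.** *For the problem of minimizing $Q$ over $[0,1]^d$, the only point with $\operatorname{res}(x)\le1/2$ is $x^\star$. Moreover, $Q(0)-Q(x^\star)\le400J$, and $Q(x)-Q(x^\star)\le2010J\operatorname{res}(x)^2$ on the cube.*

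*Proof.* Let $\operatorname{res}(x)\le1/2$. A variable with partial derivative above $1/2$ must equal $0$. A variable with partial derivative below $-1/2$ must equal $1$.

Abbreviate $u_t=u_{i_tj_t}$, $p_t=p_{ti_t}$ and $q_t=q_{tj_t}$. Call every variable other than $a_t,b_t,u_t,p_t,q_t$ *idle*. Everywhere on the cube, an idle variable has partial derivative at least $1+\|x\|_1/(20J)$. So all idle variables vanish, and $\pi:=\|x\|_1/(20J)\le1/4$. Since the rows $i_t$ are distinct, the remaining derivatives are

$$\begin{aligned}\partial_{a_t}Q&=20\Big(1-2b_t+4\sum_{t'<t}b_{t'}\Big)-4u_t+4\sum_{t'\ne t}W_{ti_{t'}j_{t'}}u_{t'}+\pi,\\ \partial_{b_t}Q&=200(2q_t-1)-40a_t+80\sum_{t'>t}a_{t'}+\pi,\\ \partial_{u_t}Q&=3-4a_t-2p_t+4\sum_{t'\ne t}W_{t'i_tj_t}a_{t'}+\pi,\\ \partial_{p_t}Q&=1-2u_t-402q_t+\pi,\\ \partial_{q_t}Q&=1+400b_t-402p_t+\pi.\end{aligned}$$

The entries of $W$ shown here are nonnegative. Therefore

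$$a_t>0\quad\Longrightarrow\quad2b_t\ge\tfrac34+4\sum_{t'<t}b_{t'}.\tag{16}$$

In particular, $a_t>0$ forces $b_t\ge3/8$, which rules out (16) for every later index. So at most one $a_t$ is positive.

If $q_t>1/4$, the derivatives force in turn $p_t=1$, $q_t=1$ and $b_t=0$. Call such a $t$ *finished*. If $q_t\le1/4$, they force $b_t=1$.

Suppose some index is unfinished, and let $t$ be the first. By (16), $a_{t'}=0$ for all $t'\ne t$. Hence $u_{t'}=0$ for all $t'\ne t$. The derivatives now force in turn $a_t=1$, $u_t=1$, $p_t=1$ and $q_t=1$. This is a contradiction.

So every index is finished. Then all $a_t$ and $u_t$ vanish, and $x=x^\star$. A global minimizer has residual zero, so it equals $x^\star$. Directly, $Q(0)=0$ and $Q(x^\star)\ge-400J$.

Now take $x\ne x^\star$ and put $\varrho=\operatorname{res}(x)>1/2$. Either $\|x\|_1\le5J$, or some idle variable is positive. In both cases $\|x\|_1\le20J\varrho$. Every positive variable has partial derivative at most $\varrho$, so

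$$Q(x)=\tfrac12\langle\nabla Q(0)+\nabla Q(x),x\rangle\le\tfrac12(20+\varrho)\,20J\varrho\le410J\varrho^2.$$

Adding $-Q(x^\star)\le1600J\varrho^2$ completes the proof. ∎

**Scaling.** Let $Q_1$ and $Q_2$ be obtained from $Q$ by replacing $W$ with $2\mathsf A-1$ and $2\mathsf B-1$, respectively. Then $Q=(Q_1+Q_2)/2$. The Hessian entries of all three functions are at most $403$ in magnitude. Take $\varsigma=806\epsilon/\rho$ and

$$f_i(x)=n\epsilon\big(\varsigma\,Q_i(x/\varsigma)-\mathbf 1^\top x\big)\quad(i=1,2),\qquad f_i=0\quad(i>2).$$

Then $F(x)=2\epsilon\varsigma\,Q(x/\varsigma)$ on the box. The Hessian entries of $f$ are at most $\rho$ in magnitude, and Assumption 3.2 holds with $\Gamma=201n$.

By Lemma A.5, the only $\epsilon$-stationary point is $\varsigma x^\star$, which has $2J\le N$ nonzero entries. The initial gap is at most $10^6J\epsilon^2/\rho$. The PL inequality holds with constant $\rho/(2\cdot10^6J)$. In both cases of the theorem $N-1\le\rho\Delta/\epsilon^2$, so the gap is at most $\Delta$. In the PL case the constant is at least $\mu$.

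**The reduction.** Alice and Bob hold subsets of $\{1,\dots,J\}\times\{1,\dots,m^2-1\}$ that share at most one element. Both add the *planted* elements $(t,m^2)$ for all $t$.

With shared randomness they choose bijections $\Pi_t:\{1,\dots,m^2\}\to\{1,\dots,m\}^2$. The choice is uniform, subject to the cells $\Pi_t(m^2)$ lying in distinct rows. Alice puts zeros in $\mathsf A_t$ at the images of her elements of block $t$, and ones elsewhere. Bob builds $\mathsf B_t$ in the same way.

Alice simulates client 1. Bob simulates the server and the other clients. They cut the protocol off at its stated cost, and extend it arbitrarily where it is undefined. Bob accepts if the output is the point $\varsigma x^\star$ determined by the planted cells.

If the sets are disjoint, the promise holds. Bob then accepts with probability at least $2/3$.

Suppose the sets share $(t,k)$. The cell $\Pi_t(k)$ lies in one of the $J$ planted rows with probability $(Jm-1)/(m^2-1)\le1/12$. Outside this event, swapping $\Pi_t(k)$ and $\Pi_t(m^2)$ is a measure-preserving involution. It leaves all the matrices unchanged, and hence also the distribution of the output. It changes the point that Bob accepts. So Bob accepts with probability at most $\frac12+\frac1{12}<\frac23$, whatever the protocol does on this input.

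A constant number of repetitions therefore decides disjointness. The link of client 1 must carry $\Omega(Jm^2)=\Omega(d\min\{N,\sqrt d\})$ bits.

**The case $J=0$.** It suffices to prove $\Omega(d)$. Let $\mathsf A,\mathsf B\in\{0,1\}^d$ have exactly one common zero $k^\star$, and take the convex quadratic

$$Q(x)=\sum_k(2\mathsf A_k+2\mathsf B_k-1)x_k+\tfrac18(\mathbf 1^\top x)^2 .$$

Every coordinate other than $k^\star$ has partial derivative at least $1+\|x\|_1/4$ on the cube. As in Lemma A.5, the only point with residual at most $1/2$ is $e_{k^\star}$. Every other point has $\|x\|_1\le4\operatorname{res}(x)$, and hence $Q(x)-Q(e_{k^\star})\le18\operatorname{res}(x)^2$.

Split and scale $Q$ as above, now with $\varsigma=\epsilon/(2L)$. The average loss is $L$-smooth and convex, the gap is at most $\epsilon^2/L\le\Delta$, and the PL inequality holds with constant $L/9$. Running the protocol and checking the reported coordinate with $O(\log d)$ bits decides disjointness on $d$ elements. The cost is therefore $\Omega(d)$. ∎

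## References

[1] J. Zhang, J. Hu, M. Johansson. Non-convex composite federated learning with heterogeneous data. arXiv:2502.03958, 2025.

[2] H. Yuan, M. Zaheer, S. Reddi. Federated composite optimization. ICML, 2021.

[3] K. Huang, S. Pu, K. H. Johansson. Achieving linear speedup for composite federated learning. arXiv:2602.03357, 2026.

[4] P. Qiu, C. Ouyang, Y. Xiong, K. You, W. Liu, Y. Shi. Compressed proximal federated learning for non-convex composite optimization on heterogeneous data. arXiv:2603.07654, 2026.

[5] Y. Gao, A. Rodomanov, J. Rack, S. U. Stich. Composite optimization with error feedback: the dual averaging approach. Preprint, 2025.

[6] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[7] S. S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. SODA, 2020.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

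[9] J. Acharya, C. De Sa, D. J. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.

[10] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[11] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

[12] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.

[13] C. Paquette, H. Lin, D. Drusvyatskiy, J. Mairal, Z. Harchaoui. Catalyst for gradient-based nonconvex optimization. AISTATS, 2018.

[14] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

[15] J. Diakonikolas, C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. Math. Program., 2024.

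[16] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[17] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[18] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC, 2020.

[19] R. Raz, A. Wigderson. Monotone circuits for matching require linear depth. J. ACM, 1992.

[20] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

[21] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal., 1976.

[22] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.

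[23] A. A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.
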